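\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{{\rm op}}
\newcommand{\Id}{{\rm Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dive}{div}

\title[Uniform-in-time infinite-width limit]{Uniform-in-time infinite-width limit of\\ deep linear neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68T07, 60B20.}

\begin{document}

\begin{abstract}
This paper compares a randomly initialized linear neural network of width $m$ with its infinite-width limit over the whole of training, for the square loss and at any depth. For the gradient flow with subgaussian weights, the squared distance between the two predictors, maximized over all times, has expectation of exact order $1/m$. Under a source condition, the constant depends neither on the input dimension nor on the smallest eigenvalue of the data covariance. The same rate holds in probability when the weights have four moments, and fewer moments do not suffice.

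We also treat gradient descent with a small step-size independent of the width. For fixed data, we show that the predictor and the law of the Gaussian-initialized weights converge uniformly over infinitely many steps.
\end{abstract}

\maketitle

\section{Introduction}

Infinite-width limits replace the training of a large random neural network (NN) by a deterministic evolution. One would like to use them to predict what the network has learned when training ends. However, for deep NNs under the Maximal Update Parameterization ($\mu$P) of \cite{YH}, the limit theorems fix the number of steps before the width $m$ diverges.

For linear NNs, Chizat, Colombo, Fern\'andez-Real, and Figalli \cite{CCFF} identified the limit of Gradient Descent (GD) as GD on an explicit infinitely wide network. Their main result, \cite[Theorem 2.1]{CCFF}, concerns three layers and one output. It states that the weights converge in law over any fixed number of steps, and that the mean squared error of the predictor at step $\kappa$ is at most $C_{\eps,\kappa}m^{-1+\eps}$, the input dimension being fixed. They also determine the long-time behavior of the limit, but this does not give a bound at finite width that is uniform in time. This leaves three questions:
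\begin{itemize}
\item Does the limit remain accurate for all times, and at every depth?
\item If so, is the error still of order $1/m$? Does it deteriorate when the data are high-dimensional or badly conditioned?
\item How many moments must the initial weights have?
\end{itemize}

We answer these questions for the square loss, with any number of layers and outputs. The input dimension may be much larger than the width, and the loss need not decay exponentially on the relevant time scales. We consider full-batch training, by gradient flow or by GD with a small fixed step-size. We make no long-time claim for the general losses, mini-batches, and large steps that \cite{CCFF} allows over a fixed horizon.

\subsection{Related work and other limits}
Over a fixed number of steps, much is now known. The limit exists at any depth \cite{YH}, also for non-Gaussian weights with moments of all orders \cite{GY}. Altrock and Dereich \cite{AD} represent it with operators and couple it to the finite network uniformly over compact sets of inputs. Wen, Bietti, Ghosh, Misiakiewicz, and Wu \cite{Wen} prove a central limit theorem, which gives the sharp fluctuation $m^{-1/2}$ for Gaussian NNs with polynomial activations. Rates for residual networks are in \cite{CCM,ZH}. Thus neither arbitrary depth nor the removal of $\eps$ is new at a fixed horizon. Growing horizons are studied in \cite{Wen} for a random feature model and in \cite{SI} for shallow linear NNs.

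The closest uniform-in-time result is due to Glasgow and Bruna \cite{GB}. They consider non-linear NNs with one hidden layer, and obtain polynomial bounds when the limit loss decays faster than $t^{-2}$. We share with them the strategy of using the decay of the limit loss in place of strong convexity. Our networks are linear, but they are deep, the required decay is proved rather than assumed, it can be as slow as $t^{-1-\eps}$, and the rate in $m$ is optimal.

Wide deep linear NNs on power-law data are analyzed in \cite{BP} by methods from physics. Watanabe, Karakida, and Teramae \cite{WKT} prove scaling laws for their loss, with one output and a width comparable to the dimension. Many analyses of linear NNs rest on the conservation of the imbalance between adjacent layers \cite{ACH,DHL}. We use a different conservation law, which holds at infinite width. Its proof combines the preservation of volume with the Gaussian form of the initial law, an idea familiar from Jarzynski's identity \cite{J}. The limit model itself is the one derived formally in \cite[Section 6]{CCFF}, and it is a version of the Fock space model of free probability \cite{V}.

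\subsection{Organization of the paper}
Section~\ref{sec:pres} introduces the model and states the results. Section~\ref{sec:mom} contains the random matrix estimates. In Section~\ref{sec:proof} we prove the two limit theorems, using bounds on the limit system that are established, independently, in Section~\ref{sec:limit}. Section~\ref{sec:heavy} shows that the moment assumption cannot be lowered.

\section{Presentation of the main results}\label{sec:pres}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for Euclidean and Hilbert--Schmidt norms and scalar products, and $\|\cdot\|_\op$ for operator norms.

\subsection{Setting}
Let $L\ge1$. The network with $L+1$ hidden layers of width $m$ is
\[
\R^d\ni x\mapsto \frac1m V^\top\Big(\frac{Z^{(L)}}{\sqrt m}+\frac{W^{(L)}}m\Big)\cdots\Big(\frac{Z^{(1)}}{\sqrt m}+\frac{W^{(1)}}m\Big)Ux\in\R^k .
\]
The $m\times m$ matrices $Z^{(\ell)}$ are frozen, and $W^{(\ell)}(0)=0$. The entries of $U(0)$, $V(0)$, and the $Z^{(\ell)}$ are independent and centered, with variance $1$ and fourth moment at most $\mu_4$. The learning rates are $\tau m$ for $U,V$ and $\tau m^2$ for $W^{(\ell)}$, as in \cite{CCFF}. We fix $K\ge3$ and set
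\[
\Omega_0:=\Big\{\max_\ell\|Z^{(\ell)}\|_\op\le K\sqrt m\Big\},\qquad p_m:=\PP(\Omega_0^c).
\]

The data have a law $\rho$ on $\R^d\times\R^k$ with finite second moments. Let $M:=\int xx^\top d\rho\ne0$, and let $z$ be its smallest positive eigenvalue. We measure predictors $\lambda\in\R^{k\times d}$ in $L^2(\rho)$,
\[
\|\lambda\|_M^2:=\int|\lambda x|^2d\rho=\langle\lambda M,\lambda\rangle .
\]
Let $\lambda^*$ be the minimizer of $\frac12\int|\lambda x-y|^2d\rho$ with least Euclidean norm. Denoting by $\Pi_j$ the spectral projection of $M$ on $(2^{-j-1},2^{-j}]$, we assume
\begin{equation}\label{eq:H}
\tr M\le1,\qquad \sum_{j\ge0}|\lambda^*\Pi_j|\le R .
\end{equation}
The first condition is a normalization, since multiplying $(x,y)$ by a constant only rescales time. The second holds with $R=\sqrt{\operatorname{rank}M}\,|\lambda^*|$, so every $\rho$ is covered. It also holds with $R=C_s|\lambda^*M^{-s}|$ for any $s>0$, which is the usual source condition. For instance, $R$ is bounded independently of $d$ if the eigenvalues of $M$ decay like $i^{-a}$ and the coefficients of $\lambda^*$ like $i^{-b}$, with $a>1$ and $b>\frac12$.

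\subsection{Scale-free parameterization}
Let $\theta=(A_0,\dots,A_{L+1})$, where
\[
A_0:=\frac U{\sqrt m},\qquad A_\ell:=\frac{Z^{(\ell)}}{\sqrt m}+\frac{W^{(\ell)}}m\quad(1\le\ell\le L),\qquad A_{L+1}:=\frac{V^\top}{\sqrt m}.
\]
The predictor and the excess risk are
\[
\lambda(\theta):=A_{L+1}\cdots A_0,\qquad \cE(\theta):=\tfrac12\|\lambda(\theta)-\lambda^*\|_M^2 .
\]
In these variables training is plain GD, $\theta_{\kappa+1}=\theta_\kappa-\tau\nabla\cE(\theta_\kappa)$. We denote the iterates by $\theta^m_\kappa$ and their predictors by $\lambda^m_\kappa$. The predictor of the gradient flow $\dot\theta=-\nabla\cE(\theta)$ is denoted by $\lambda^m(t)$.

\subsection{Limit dynamics}
The limit network is built on a forest. Take $d$ \emph{input roots} at level $0$ and $k$ \emph{output roots} at level $L$. A vertex consists of a root and a finite nearest-neighbor path in $\{0,\dots,L\}$ that starts at the level of this root. The level of the vertex is the last point of the path. Two vertices are adjacent if one extends the other by a step.

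Let $\mathcal S_\ell$ be the set of vertices at level $\ell$, and let $H_\ell:=\ell^2(\mathcal S_\ell)$, $H_{-1}:=\R^d$, and $H_{L+1}:=\R^k$. Let $\Lambda_\ell:H_{\ell-1}\to H_\ell$, for $1\le \ell\le L$, be the adjacency matrix between two consecutive levels. Each of its rows and columns has at most two non-zero entries, so $\|\Lambda_\ell\|_\op\le2$.

The initial point $\theta_0^\infty$ has $A_\ell=\Lambda_\ell$ for $1\le\ell\le L$, while $A_0$ and $A_{L+1}^\top$ send the canonical bases to the indicators of the input and output roots. From this point we run GD, or the gradient flow, on $\cE$ among Hilbert--Schmidt perturbations of $\theta^\infty_0$. This defines $\theta^\infty_\kappa=(A^\infty_\ell(\kappa))_\ell$, $\lambda^\infty_\kappa$, and $\lambda^\infty(t)$. Note that $\lambda^\infty_0=0$. When $L=k=1$, this is the limit system of \cite{CCFF}, up to the labelling of coordinates.

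Finally, let $\Gamma^0,\dots,\Gamma^L$ be independent arrays of independent standard Gaussians, with $\Gamma^\ell$ indexed by $\N\times\mathcal S_\ell$. The limit weights at each step are given by the finite sums
\begin{equation}\label{eq:limw}
U^\infty=\Gamma^0A_0^\infty,\quad W^{(\ell),\infty}=\Gamma^\ell(A^\infty_\ell-\Lambda_\ell)(\Gamma^{\ell-1})^\top,\quad V^\infty=\Gamma^L(A^\infty_{L+1})^\top .
\end{equation}

\subsection{Main statements}
Unless otherwise stated, the positive constants $c$, $C$, and $\tau_0\le1$ depend only on $L,k,R,K,\mu_4$. In particular, they do not depend on $m$, $d$, $z$, or $\tau$.

\begin{thm}[Uniform-in-time infinite-width limit]\label{thm:main}
Let $m,d\ge1$ be arbitrary and assume \eqref{eq:H}.
\begin{enumerate}[\rm(a)]
\item The gradient flow satisfies
\[
\frac{k\tr M}m\le\E\Big[\sup_{t\ge0}\|\lambda^m(t)-\lambda^\infty(t)\|_M^2\Big]\le C\Big(\frac1m+p_m\Big).
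\]
\item Let $\tau\le\tau_0$, and let $\kappa_\uparrow:=\inf\{\kappa:\cE(\theta^m_{\kappa+1})>\cE(\theta^m_\kappa)\}$, with $\inf\emptyset=\infty$. Then
\[
\E\Big[\sup_{\kappa\le\kappa_\uparrow}\|\lambda^m_\kappa-\lambda^\infty_\kappa\|_M^2\Big]\le C\Big(\frac1m+p_m\Big),
\]
and, for every $T\in[1,\infty]$,
\[
\PP(\tau\kappa_\uparrow<T)\le p_m+\frac Cm\min\Big\{T,\frac1z\Big\}.
\]
\end{enumerate}
If the two expectations are restricted to $\Omega_0$, they are at most $C/m$.
\end{thm}

Some comments are in order.
\begin{enumerate}[(i)]
\item For subgaussian entries, $p_m\le2Le^{-m}$ once $K$ is large in terms of the subgaussian norm \cite[Theorem 4.4.5]{Ver}. The two bounds in (a) then match in $m$.
\item If the entries of $Z^{(\ell)}$ have a fixed common law with finite fourth moment, then $\|Z^{(\ell)}\|_\op/\sqrt m\to2$ in probability \cite{YBK}. Hence $p_m\to0$, and the uniform error is $O(m^{-1/2})$ in probability. With a moment of any lower order, it need not tend to zero (Proposition~\ref{prop:heavy}).
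\item With high probability, (b) covers all steps as soon as $m\gg1/z$, and $z$ does not enter the error bound. If $z$ is smaller, we only guarantee a number of steps of order $m/\tau$. Part (a) has no such restriction.
\end{enumerate}

For fixed data we also control the directions that are not seen during training, and the weights themselves. The next statement takes the stopping time of \cite[Theorem 2.1]{CCFF} to be infinite.

\begin{thm}\label{thm:weights}
Fix $d$, $\rho$ satisfying \eqref{eq:H}, and $\tau\le\tau_0$. If $p_m\to0$, then $\sup_\kappa|\lambda^m_\kappa-\lambda^\infty_\kappa|=O(m^{-1/2})$ in probability.

If the initialization is Gaussian, any finite family of entries of $(U,(W^{(\ell)})_\ell,V)$ has a limit as $\kappa\to\infty$ with probability tending to one. As $m\to\infty$, it converges in law to the corresponding family in \eqref{eq:limw}, in the space of convergent sequences with the supremum norm.
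\end{thm}

Both results rely on a dimension-free description of the limit. Let $A_{\ell:j}:=A_\ell\cdots A_j$, which is the identity if $j=\ell+1$, and define
\[
h_\ell:=A_{\ell:0},\qquad g_\ell:=A_{L+1:\ell+1}^\top,\qquad X_\xi(\theta):=\nabla_\theta\langle\xi,\lambda(\theta)\rangle=(g_\ell\,\xi\,h_{\ell-1}^\top)_{0\le\ell\le L+1}
\]
for $\xi\in\R^{k\times d}$. With $\xi_\kappa:=(\lambda_\kappa^\infty-\lambda^*)M$, we have $\nabla\cE(\theta^\infty_\kappa)=X_{\xi_\kappa}(\theta^\infty_\kappa)$.

\begin{thm}\label{thm:limit}
Assume \eqref{eq:H} and $\tau\le\tau_0$, and let $\cE_\kappa:=\cE(\theta^\infty_\kappa)$. Then $g_\ell^\top g_\ell\ge\frac12\Id$ at every $\theta^\infty_\kappa$, for $0\le\ell\le L$, and
\[
\cE_{\kappa+1}\le\cE_\kappa-\frac\tau4|\xi_\kappa|^2,\qquad \sum_{\kappa\ge0}|\theta^\infty_{\kappa+1}-\theta^\infty_\kappa|\le100R,\qquad\sum_{\kappa\ge0}\tau\cE_\kappa\le C .
\]
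Moreover, $|\lambda_\kappa^\infty-\lambda^*|^2\le z^{-1}R^2(1-\tau z/2)^\kappa$.
\end{thm}

In particular, for fixed data, the finite network ends its training within $O(m^{-1/2})$ of the minimizer of least norm.

\section{Moments of the initialization}\label{sec:mom}

\subsection{The objects}
Given a nearest-neighbor path $\gamma=(\ell_0,\dots,\ell_n)$, we set $T_\gamma:=T_n\cdots T_1$. Here $T_i=A_\ell$ if the $i$-th step goes from $\ell-1$ to $\ell$, and $T_i=A_\ell^\top$ if it goes from $\ell$ to $\ell-1$. A \emph{moment} of length $n$ is a function
\[
\mu(\theta)=\langle y,T_\gamma x\rangle,
\]
where $\ell_0,\ell_n\in\{-1,L+1\}$, the other points of $\gamma$ lie in $\{0,\dots,L\}$, and $x\in H_{\ell_0}$, $y\in H_{\ell_n}$ are deterministic unit vectors. We allow $n=0$. We call $x$ or $y$ an \emph{input end} if it sits at level $-1$. Moments make sense at every width, finite or not.

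Let $\Omega:=\Omega_0\cap\{\|A_{L+1}(0)\|_\op\le K\}$. Since $\E|A_{L+1}(0)A_{L+1}(0)^\top-\Id|^2\le C/m$, we have $\PP(\Omega_0\setminus\Omega)\le C/m$.

\subsection{Convergence of the moments}
We need estimates that grow at most exponentially with the length. For a closed path $\gamma$ in $\{0,\dots,L\}$, let $t(\gamma)$ be the number of non-crossing pairings of its steps in which the two steps of each pair are the reverse of each other.

\begin{lem}\label{lem:trace}
If $\gamma$ is such a path, of length $n$, then at initialization
\[
\big\|\one_\Omega\big(m^{-1}\tr T_\gamma-t(\gamma)\big)\big\|_{L^2}\le C^nm^{-1/2}.
\]
\end{lem}

\begin{proof}
The left-hand side vanishes for $n=0$ and is at most $K^n+2^n$, so we may assume $1\le n\le m$. Fix $\psi\in C_c^\infty(\R)$ with $\psi(s)=s$ on $[-K,K]$. For a square matrix $A$, let $\psi[A]$ be the upper right block of $\psi(\hat A)$, where $\hat A=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$. By Duhamel's formula, the $j$-th derivative of $e^{is\hat A}$ in one entry of $A$ has trace norm at most $2|s|^j$. By Fourier inversion, the first three such derivatives of $\psi[A]$ have trace norm at most $C$. Also, $\|\psi[A]\|_\op\le C$.

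Let $F$ be $m^{-1}\tr T_\gamma$ with each $A_\ell$ replaced by $\psi[A_\ell]$. The two quantities agree on $\Omega_0$. Moreover $|F|\le C^n$, and the first three derivatives of $F$ in any one entry are bounded by $C^n/m$. There are $Lm^2$ entries, each of variance $1/m$ and with third absolute moment at most $Cm^{-3/2}$. The Efron--Stein inequality, and the replacement of the entries by Gaussians one at a time, therefore give
\[
\operatorname{Var}F\le C^nm^{-1},\qquad|\E F-\E_GF|\le C^nm^{-1/2},
\]
where $\E_G$ refers to Gaussian entries.

In the Gaussian case, $\PP(\|Z^{(\ell)}\|_\op>2\sqrt m+s)\le e^{-s^2/2}$ by \cite[Theorem II.13]{DS}. Hence $\E_G\max_{1\le\ell\le L}\|A_\ell\|_\op^{2n}\le C^n$ whenever $m\ge n$, and Cauchy--Schwarz gives $|\E_GF-\E_Gm^{-1}\tr T_\gamma|\le C^ne^{-m/4}$.

By Wick's formula, $\E_Gm^{-1}\tr T_\gamma$ is a sum over pairings of steps that use the same matrix. A pairing glues the steps into a connected graph with $n/2$ edges and $v$ vertices, and it contributes $m^{v-1-n/2}$. The exponent is non-positive. It vanishes exactly when the graph is a tree, that is, for the pairings counted by $t(\gamma)$. Thus $\E_Gm^{-1}\tr T_\gamma=Q(1/m)$, where $Q$ is a polynomial with non-negative coefficients and $Q(0)=t(\gamma)$. Comparing with width $n$, we conclude that
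\[
0\le Q(1/m)-Q(0)\le\frac nmQ(1/n)\le\frac{C^n}m.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:mom}
Every moment of length $n$ satisfies
\[
\big\|\one_\Omega\big(\mu(\theta_0^m)-\mu(\theta_0^\infty)\big)\big\|_{L^2}\le C_0^nm^{-1/2},
\]
for a constant $C_0$. Moreover, $\big\||A_0(0)x|^2-1\big\|_{L^2}\le Cm^{-1/2}$ for all unit $x\in\R^d$.
\end{lem}

\begin{proof}
The case $n=0$ is trivial. Otherwise $\mu(\theta^m_0)=m^{-1}\langle\zeta',T_{\gamma'}\zeta\rangle$, where $\gamma'$ is $\gamma$ without its first and last steps, $\zeta$ is $U(0)x$ or $V(0)x$, and $\zeta'$ is $U(0)y$ or $V(0)y$. The pairs $(\zeta_i,\zeta_i')$ are independent of each other and of $T_{\gamma'}$. Their components are centered, with variance one and fourth moment at most $\mu_4+3$. Their covariance $\varrho$ is $\langle x,y\rangle$ if $\ell_0=\ell_n$, and zero otherwise.

Given the $Z^{(\ell)}$, the moment therefore has mean $\varrho\, m^{-1}\tr T_{\gamma'}$. Its conditional variance is at most $Cm^{-2}|T_{\gamma'}|^2$, which is at most $CK^{2n}/m$ on $\Omega_0$.

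On the other hand, $\mu(\theta_0^\infty)$ vanishes if $\ell_0\ne\ell_n$, since a walk cannot change tree. If $\ell_0=\ell_n$, it is $\varrho$ times the number of closed walks from a root whose levels follow $\gamma'$. This number is $t(\gamma')$, as one sees by pairing each step away from the root with the step that undoes it. Lemma~\ref{lem:trace} now gives the first claim. The second is the variance bound with $T_{\gamma'}=\Id$.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

In this section we assume Theorem~\ref{thm:limit}. It gives $|X_{\xi_\kappa}(\theta^\infty_\kappa)|\ge|g_0\xi_\kappa|\ge|\xi_\kappa|/\sqrt2$. Using the length bound, a summation by parts, and the monotonicity of $\cE_\kappa$, we get
\begin{equation}\label{eq:sums}
\sum_\kappa\tau|\xi_\kappa|\le C,\qquad\sum_\kappa\tau(1+\kappa\tau)|\xi_\kappa|^2\le C,\qquad\kappa\tau\,\cE_\kappa\le C .
\end{equation}

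We first study the finite network driven by the deterministic residuals of the limit:
\[
\bar\theta_0=\theta^m_0,\qquad\bar\theta_{\kappa+1}=\bar\theta_\kappa-\tau X_{\xi_\kappa}(\bar\theta_\kappa),\qquad\eps_\kappa:=\lambda(\bar\theta_\kappa)-\lambda^\infty_\kappa .
\]
The operator norm of $A_0(0)$ is large when $d\gg m$. For this reason we use, on $\R^{k\times d}$, the random norm
\[
[\zeta]:=|\zeta|+|\zeta A_0(0)^\top| .
\]

\begin{prop}\label{prop:driven}
There is a random variable $\eta>0$ with $\E[\one_\Omega\eta^2]\le C/m$ such that the following hold on $\Omega\cap\{\eta\le\frac14\}$, for all $\kappa$ and $n$:
\begin{enumerate}[\rm(i)]
\item $|A_0(0)M^{1/2}|\le2$, $|\bar\theta_\kappa-\theta_0^m|\le100R+1$, and $g_\ell^\top g_\ell\ge\frac14\Id$ at $\bar\theta_\kappa$ for $\ell=0,1$;
\item $\|\eps_0\|_M+\sum_\kappa\|\eps_{\kappa+1}-\eps_\kappa\|_M\le\eta$;
\item $\sum_\kappa\tau(1+\kappa\tau)[\xi_\kappa]^2\le C$ and $\sum_{\kappa\ge n}\tau[\xi_\kappa]\le2\sum_{\kappa\ge n}\tau|\xi_\kappa|+\eta$.
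\end{enumerate}
\end{prop}

\begin{proof}
Interpolate $\bar\theta$ and $\theta^\infty$ linearly in the time $t=\kappa\tau$, and set $\xi(t):=\xi_{\lfloor t/\tau\rfloor}$. Let $t_*$ be the first time at which $|\bar\theta(t)-\theta^m_0|=100R+1$, and let $I_t$ be the indicator of $\Omega\cap\{t\le t_*\}$.

\medskip\noindent{\bf Step 1: A closed system.}
We now allow each factor $T_i$ of a moment to be evaluated at its own deterministic time $t_i$. We write $\bar\mu$ and $\mu^\infty$ for the values along the two trajectories. Decompose $\xi(s)=\sum_{a=1}^k\beta_ae_ax_a^\top$ by rows, with $|x_a|=1$, $\beta_a\ge0$, and $\sum_a\beta_a\le\sqrt k|\xi(s)|$. Along both trajectories,
\[
\dot A_\ell(s)=-\sum_a\beta_a(g_\ell e_a)(h_{\ell-1}x_a)^\top,
\]
with the right-hand side evaluated at time $\tau\lfloor s/\tau\rfloor$. Inserting one of these rank-one matrices in a moment cuts it in two. Hence, if $\mu(s)$ is the moment with times $\min\{t_i,s\}$, then
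\begin{equation}\label{eq:split}
\dot\mu(s)=-\sum_{i:\,t_i>s}\sum_a\beta_a\,\mu'_{i,a}\,\mu''_{i,a}.
\end{equation}
Here $\mu'_{i,a}$ and $\mu''_{i,a}$ are moments with times at most $s$, of lengths at most $i+L+2$ and $n-i+L+2$ respectively. Their ends are those of $\mu$, together with $x_a$ and $e_a$.

\medskip\noindent{\bf Step 2: Stability of the moments.}
Let $\nu(x):=\max\{1,|A_0(0)x|\}$. By Lemma~\ref{lem:mom}, for unit vectors $x,x'$,
\begin{equation}\label{eq:nu}
\|\nu(x)-1\|_{L^2}\le\|\nu(x)\nu(x')-1\|_{L^2}\le Cm^{-1/2}.
\end{equation}
Let $\tilde\mu$ be $\bar\mu$ divided by $\nu(x)$ for each of its input ends $x$. Then $\tilde\mu$ satisfies \eqref{eq:split} with $\beta_a\nu(x_a)$ in place of $\beta_a$. If all the times are at most $t$, then $I_t|\tilde\mu|\le b^n$ and $|\mu^\infty|\le b^n$, where $b:=K+100R+1$.

Set $r:=\max\{2b,C_0\}$ and
\[
D(t):=\sup r^{-n}\|I_s(\tilde\mu-\mu^\infty)\|_{L^2}\le2 ,
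\]
where the supremum is over $s\le t$, $n\ge0$, and moments of length $n$ with times at most $s$. Lemma~\ref{lem:mom} and \eqref{eq:nu} give $D(0)\le Cm^{-1/2}$. Subtracting the two versions of \eqref{eq:split}, we find
\[
\begin{split}
\Big\|I_s\frac d{ds}(\tilde\mu-\mu^\infty)\Big\|_{L^2}&\le C|\xi(s)|\Big(nb^nm^{-1/2}+D(s)\sum_{i=1}^n\big(r^ib^{n-i}+b^ir^{n-i}\big)\Big)\\
&\le C|\xi(s)|\,r^n\big(m^{-1/2}+D(s)\big).
\end{split}
\]
No factor $n$ is lost, because the sum is geometric. Since $I_s$ is non-increasing and $\int_0^\infty|\xi|\le C$, Gr\"onwall's lemma gives $D(t)\le Cm^{-1/2}$ for all $t$. Using \eqref{eq:nu} once more, we obtain
\begin{equation}\label{eq:prod}
\|I_t(\bar\mu_1-\mu_1^\infty)\|_{L^2}+\|I_t(\bar\mu_1\bar\mu_2-\mu_1^\infty\mu_2^\infty)\|_{L^2}\le C_nm^{-1/2}
\end{equation}
for moments of length at most $n$ and times at most $t$, having at most two input ends in total.

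\medskip\noindent{\bf Step 3: Conclusion.}
Let $G_\ell(t)$ be the difference between the values of $g_\ell^\top g_\ell$ at $\bar\theta(t)$ and at $\theta^\infty(t)$, let $\eps(t):=\lambda(\bar\theta(t))-\lambda(\theta^\infty(t))$, and set
\[
J(t):=\|\dot\eps\|_M+|\dot G_0|+|\dot G_1|+\big||\dot{\bar\theta}|-|\dot\theta^\infty|\big| .
\]
We claim that $\|I_tJ(t)\|_{L^2}\le C|\xi(t)|m^{-1/2}$. For the first three terms this follows from \eqref{eq:split} and \eqref{eq:prod}, after expanding $\|\cdot\|_M^2$ in an eigenbasis of $M$ and using $\tr M\le1$. For the last one, apply \eqref{eq:prod} to
\[
|\dot\theta|^2=\sum_{\ell,a,a'}\beta_a\beta_{a'}\langle g_\ell e_a,g_\ell e_{a'}\rangle\langle h_{\ell-1}x_a,h_{\ell-1}x_{a'}\rangle
\]
and use $|\dot\theta^\infty|\ge|\xi|/\sqrt2$.

Let $\chi_\kappa:=\big||\xi_\kappa A_0(0)^\top|^2/|\xi_\kappa|^2-1\big|$, with $\chi_\kappa:=0$ if $\xi_\kappa=0$, and define
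\[
\begin{split}
\eta:={}&m^{-1/2}+\big||A_0(0)M^{1/2}|^2-\tr M\big|+\|\eps_0\|_M+|G_0(0)|+|G_1(0)|\\
&+\int_0^{t_*}J(t)\,dt+\sum_\kappa\tau\big(|\xi_\kappa|+(1+\kappa\tau)|\xi_\kappa|^2\big)\chi_\kappa .
\end{split}
\]
Minkowski's inequality, Lemma~\ref{lem:mom}, and \eqref{eq:sums} give $\|\one_\Omega\eta\|_{L^2}\le Cm^{-1/2}$. If $\eta\le\frac14$, the length of $\bar\theta$ up to time $t_*$ is at most $100R+\frac14$, so $t_*=\infty$. Properties (i)--(iii) now follow from the definition of $\eta$, Theorem~\ref{thm:limit}, and \eqref{eq:sums}.
\end{proof}

It remains to compare the driven network with the true one. This part is deterministic.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The proof has five steps. In the first four we work on the event $\mathcal G:=\Omega\cap\{\eta\le c_0\}$, where $c_0\le\frac14$ is a small constant.

\medskip\noindent{\bf Step 1: Bounds near the driven trajectory.}
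Let $\mathcal B$ be the ball of radius $100R+3$ centered at $\theta^m_0$. On $\mathcal B$, the layers $A_1,\dots,A_{L+1}$ have bounded operator norms, and $|\zeta A_0^\top|\le C[\zeta]$. Hence
\begin{equation}\label{eq:upper}
|X_\zeta(\theta)|\le C[\zeta],\qquad|X_\zeta(\theta)-X_\zeta(\theta')|\le C[\zeta]\,|\theta-\theta'|\qquad\text{on }\mathcal B .
\end{equation}
By Proposition~\ref{prop:driven}(i), $[wM]\le3\|w\|_M$ for every $w$. Therefore a bound $|\langle\zeta,w\rangle|\le a[\zeta]$ for all $\zeta$ implies $\|w\|_M\le3a$. It follows that $\lambda$ is $C$-Lipschitz on $\mathcal B$ for $\|\cdot\|_M$. Since $\|\lambda^m_0\|_M\le\eta$, the gradient $\nabla\cE$ is bounded by $C$ and $C$-Lipschitz on $\mathcal B$.

Call $\theta$ \emph{regular} if it lies within distance $c_*$ of some $\bar\theta_\kappa$. We fix $c_*\le1$ so small that $|g_0y|,|g_1y|\ge|y|/4$ at regular points. The first two components of $X_\zeta$ are $g_0\zeta$ and $g_1\zeta A_0^\top$, and $|\zeta A_0(0)^\top|\le|\zeta A_0^\top|+C|\zeta|$. Thus, at regular points and for $\tau\le\tau_0$,
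\begin{equation}\label{eq:lower}
|X_\zeta(\theta)|\ge c[\zeta],\qquad\cE(\theta-\tau\nabla\cE(\theta))\le\cE(\theta)-\tfrac\tau2|\nabla\cE(\theta)|^2 .
\end{equation}

\medskip\noindent{\bf Step 2: Computing the update.}
Define
\[
\delta_\kappa:=\theta^m_\kappa-\bar\theta_\kappa,\quad u_\kappa:=\lambda^m_\kappa-\lambda^\infty_\kappa,\quad v_\kappa:=X_{u_\kappa M}(\theta^m_\kappa),\quad a_\kappa:=[\xi_\kappa].
\]
Suppose that $|\delta_\kappa|\le c_*$, and drop the index $\kappa$. Then $c[uM]\le|v|\le C$. Also, $\tau a\le C\sqrt\tau$ by Proposition~\ref{prop:driven}(iii), so all the points used below belong to $\mathcal B$. With $\theta':=\theta^m-\tau X_\xi(\bar\theta)$ and $f:=X_\xi(\theta^m)-X_\xi(\bar\theta)$, we have
\begin{equation}\label{eq:delta}
\theta^m_{\kappa+1}=\theta'-\tau v-\tau f,\qquad\delta_{\kappa+1}=\delta-\tau v-\tau f,\qquad|f|\le Ca|\delta| .
\end{equation}
We write $u_{\kappa+1}=u+w_1+w_2+(\eps_{\kappa+1}-\eps_\kappa)$, where
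\[
\begin{split}
w_1&:=\lambda(\theta'-\tau v)-\lambda(\theta'),\\
w_2&:=\big(\lambda(\theta^m_{\kappa+1})-\lambda(\theta'-\tau v)\big)+\big(\lambda(\theta')-\lambda(\theta^m)-\lambda(\bar\theta_{\kappa+1})+\lambda(\bar\theta)\big).
\end{split}
\]
The last bracket is a second difference in the directions $\delta$ and $-\tau X_\xi(\bar\theta)$. By \eqref{eq:upper},
\[
|\langle\zeta,w_1\rangle|\le C[\zeta]\,\tau|v|,\qquad|\langle\zeta,w_2\rangle|\le C[\zeta]\,\tau a|\delta|,
\]
and, since $[uM]\le C|v|$,
\[
\langle uM,w_1\rangle=-\tau\int_0^1\langle X_{uM}(\theta'-s\tau v),v\rangle\,ds\le-(1-C\sqrt\tau)\,\tau|v|^2 .
\]
For $\tau_0$ small, we deduce
\begin{equation}\label{eq:w}
\|u+w_1\|_M^2\le\|u\|_M^2-\tfrac32\tau|v|^2,\qquad\|w_2\|_M\le C\tau a|\delta|,
\end{equation}
together with $|\langle(u+w_1)M,w_2\rangle|\le C\tau|v|\,a|\delta|$. Young's inequality then gives
\begin{equation}\label{eq:energy}
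\|u_{\kappa+1}\|_M^2+\tau|v|^2\le\|u\|_M^2+C\tau a^2|\delta|^2+2\|u_{\kappa+1}\|_M\|\eps_{\kappa+1}-\eps_\kappa\|_M .
\end{equation}

\medskip\noindent{\bf Step 3: Times up to $\eta^{-2}$.}
Suppose that $|\delta_\kappa|\le c_*$ for all $\kappa<n$. For $j\le n$, let $\mathcal U_j:=\max_{\kappa\le j}\|u_\kappa\|_M$ and $\mathcal V_j:=\sum_{\kappa<j}\tau|v_\kappa|^2$. Since $\sum_\kappa\tau a_\kappa\le C$, \eqref{eq:delta} yields
\begin{equation}\label{eq:deltasum}
|\delta_j|\le C\sum_{\kappa<j}\tau|v_\kappa|\le C(j\tau\,\mathcal V_j)^{1/2}.
\end{equation}
We sum \eqref{eq:energy} over $\kappa$. By Proposition~\ref{prop:driven}(ii), $\|u_0\|_M\le\eta$ and the last terms contribute at most $2\eta\,\mathcal U_j$, which can be absorbed. Hence
\[
\mathcal U_j^2+\mathcal V_j\le C\eta^2+C\sum_{\kappa<j}\tau(\kappa\tau)a_\kappa^2\,\mathcal V_\kappa .
\]
The coefficients have a bounded sum, by Proposition~\ref{prop:driven}(iii). The discrete Gr\"onwall lemma gives $\mathcal U_n^2+\mathcal V_n\le C\eta^2$, and so $|\delta_n|^2\le Cn\tau\eta^2$. By induction, for a small constant $c_1$,
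\[
|\delta_\kappa|\le c_*/2\quad\text{and}\quad\|u_\kappa\|_M\le C\eta\qquad\text{for all }\kappa\le n_*:=\lfloor c_1\tau^{-1}\eta^{-2}\rfloor .
\]
By \eqref{eq:lower}, $\kappa_\uparrow\ge n_*$. Choosing $c_0^2\le c_1/2$, we also have $n_*\tau\ge c_1\eta^{-2}/2$.

\medskip\noindent{\bf Step 4: Later times.}
By \eqref{eq:sums} we have $\cE_{n_*}\le C\eta^2$, and hence $\cE(\theta^m_{n_*})\le C\eta^2$. For $n_*\le\kappa\le\kappa_\uparrow$, monotonicity of both losses gives
\[
\|u_\kappa\|_M\le\sqrt{2\cE(\theta^m_\kappa)}+\sqrt{2\cE_\kappa}\le C\eta .
\]

At regular points, \eqref{eq:lower} gives $|\nabla\cE|\ge c\sqrt{z\cE}$. A step from such a point thus decreases $\sqrt\cE$ by at least $c\sqrt z$ times the length of the step. As long as the iterates remain regular, the distance they travel after step $n_*$ is therefore at most $C\eta/\sqrt z$. If $\eta^2\le cz$, this is less than $c_*/2$. In that case they remain regular forever, and $\kappa_\uparrow=\infty$.

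\medskip\noindent{\bf Step 5: Conclusion.}
We have shown that $\tau\kappa_\uparrow\ge T$ on $\Omega\cap\{\eta^2\le c\max\{1/T,z\}\}$. Markov's inequality gives the probability bound in (b).

On $\mathcal G$ we have $\sup_{\kappa\le\kappa_\uparrow}\|u_\kappa\|_M\le C\eta$. Outside $\mathcal G$, monotonicity bounds this supremum by $\|\lambda^m_0\|_M+2R$. By independence of the entries,
\begin{equation}\label{eq:init}
\E\|\lambda_0^m\|_M^2=\frac{k\tr M}m .
\end{equation}
Since $\PP(\Omega_0\setminus\mathcal G)\le C/m$, the bound on the expectation in (b) follows, with or without the restriction to $\Omega_0$.

Both gradient flows are global, since $|\theta(t)-\theta(0)|^2\le t\,\cE(\theta(0))$. For a fixed initialization and on a bounded time interval, GD converges uniformly to the flow as $\tau\to0$, and its loss is non-increasing for small $\tau$. The upper bounds for the flow then follow from those in (b) by Fatou's lemma. The lower bound is \eqref{eq:init}.
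\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
In this proof, constants may also depend on $d$ and $\rho$.

\medskip\noindent{\bf Step 1: The predictor.}
In the setting of Step 2 above, $|v|\ge c\sqrt z\|u\|_M$. Hence \eqref{eq:w} gives
\[
\|u_{\kappa+1}\|_M\le\|u_\kappa\|_M-c\tau|v_\kappa|+C\tau a_\kappa|\delta_\kappa|+\|\eps_{\kappa+1}-\eps_\kappa\|_M .
\]
We sum this inequality, insert the first bound in \eqref{eq:deltasum}, and apply Gr\"onwall's lemma. On $\Omega\cap\{\eta\le c\}$, the condition $|\delta_\kappa|\le c_*$ then propagates to all steps, and
\begin{equation}\label{eq:L1}
\sup_\kappa|\delta_\kappa|+\sum_\kappa\tau|v_\kappa|\le C\eta .
\end{equation}
The proof of Proposition~\ref{prop:driven}(ii) applies equally to the norm defined by $\Id/d$ in place of $M$, so $\sup_\kappa|\eps_\kappa|=O(m^{-1/2})$ in probability. The first claim follows, since $|u_\kappa|\le|\eps_\kappa|+C(1+|A_0(0)|)|\delta_\kappa|$ and $\E|A_0(0)|^2=d$.

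\medskip\noindent{\bf Step 2: Finitely many steps.}
Let the initialization be Gaussian, and fix $n$. For $0\le\ell\le L$, let $Y_\ell$ collect the columns of $h_\ell$ and $g_\ell$ at $\theta^m_0,\dots,\theta^m_n$, and let $Y_\ell^\infty$ be its counterpart for the limit. By \eqref{eq:prod} and \eqref{eq:L1}, $Y_\ell^\top Y_\ell\to(Y^\infty_\ell)^\top Y_\ell^\infty$ in probability.

Rotations of the hidden layers preserve the initial law and commute with GD. The $Y_\ell$ thus have the joint law of $Q_\ell(Y_\ell^\top Y_\ell)^{1/2}$, where the $Q_\ell$ are uniform orthonormal frames, independent of each other and of the network. Any fixed number of rows of $\sqrt mQ_\ell$ converge to independent standard Gaussian vectors. So the rows of $\sqrt mY_\ell$ converge jointly in law to those of $\Gamma^\ell Y^\infty_\ell$. Now $U=\sqrt mh_0$ and $V=\sqrt mg_L$, and the increments of $W^{(\ell)}$ are
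\[
-\tau(\sqrt mg_\ell)(\xi_\kappa+u_\kappa M)(\sqrt mh_{\ell-1})^\top .
\]
This proves the convergence in law to \eqref{eq:limw} up to step $n$.

\medskip\noindent{\bf Step 3: The remaining steps.}
Let $\beta>0$. By \eqref{eq:upper}, \eqref{eq:L1}, and Proposition~\ref{prop:driven}(iii), we can choose $n$ so that the event
\[
\mathcal A:=\Big\{\sum_{\kappa\ge n}|\theta^m_{\kappa+1}-\theta^m_\kappa|\le\beta\Big\}
\]
has probability tending to one. Let $w(\kappa)$ be an entry of $U$, $V$, or $W^{(\ell)}$. In each of these matrices, the average of the absolute increments over all neuron indices is at most $|\theta^m_{\kappa+1}-\theta^m_\kappa|$, by Cauchy--Schwarz. The event $\mathcal A$ is invariant under permutations of the neurons of each layer. Exchangeability therefore gives
\[
\E\Big[\one_{\mathcal A}\sum_{\kappa\ge n}|w(\kappa+1)-w(\kappa)|\Big]\le\beta .
\]
Likewise, the increments of an entry of \eqref{eq:limw} have $L^2$ norm at most $|\theta^\infty_{\kappa+1}-\theta^\infty_\kappa|$, which is summable. Both processes are thus uniformly close, in probability, to their versions stopped at step $n$. As $\beta$ is arbitrary, Step 2 concludes the proof.
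\end{proof}

\section{Properties of the infinite-width dynamics}\label{sec:limit}

We now prove Theorem~\ref{thm:limit}, without using Section~\ref{sec:proof}. The non-linear dynamics couples the eigenspaces of $M$, and it could in principle move error from fast directions to slow ones. A conservation law rules this out on average in time.

\subsection{A conservation law}
Let $P_\ell$ be the orthogonal projection of $H_\ell$ onto the coordinates in the output trees, with $P_{-1}:=0$ and $P_{L+1}:=\Id$.

\begin{prop}\label{prop:cons}
Let $\xi(t)\in\R^{k\times d}$ be any piecewise constant function, and let $\dot\theta=-X_{\xi(t)}(\theta)$ with $\theta(0)=\theta_0^\infty$. Then, along the solution,
\begin{equation}\label{eq:cons}
(\ell+1)|h_\ell x|^2-(L+2)|P_\ell h_\ell x|^2=\sum_{j=0}^{\ell}|h_{j-1}x|^2
\end{equation}
for all $x\in\R^d$ and $0\le\ell\le L$. Moreover, $h_\ell^\top h_\ell\ge\Id$ and $g_\ell^\top g_\ell\ge\Id$ for these $\ell$.
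\end{prop}

\begin{proof}
Fix $x$ and $\ell$. For vector fields we use the conventions $Xf:=Df[X]$ and $[X,Y]:=DY[X]-DX[Y]$.

Call \emph{observable} a polynomial in finitely many moments. Call a vector field \emph{admissible} if each of its components is a finite sum of terms $f\,uv^\top$, where $f$ is an observable and $u,v$ have the form $T_\gamma x'$. Here $x'$ is a fixed vector of $H_{-1}$ or $H_{L+1}$, and the remaining points of $\gamma$ lie in $\{0,\dots,L\}$. By the product rule, observables are stable under differentiation along admissible fields, and admissible fields are stable under brackets. If $Y$ is admissible, then $\langle\theta,Y(\theta)\rangle$ is an observable, where $\langle A,uv^\top\rangle:=\langle u,Av\rangle$. The formulas for these operations are the same at every width. The fields $X_\xi$ are admissible, and so is $Y_0:=\nabla\frac12|h_\ell x|^2$.

\medskip\noindent{\bf Step 1: Infinite width.}
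Define the linear map $S$ and the one-form $\omega$ by
\[
S(\theta)_j:=A_j-(L+2)(P_jA_j-A_jP_{j-1}),\qquad\omega(Y):=\langle S(\theta),Y(\theta)\rangle .
\]
The map $S$ is symmetric for the Hilbert--Schmidt product. Also $S(\theta^\infty_0)=\theta^\infty_0$, because the initial layers do not mix the trees. For every $i\le L+1$, a telescoping sum gives
\[
\sum_{j=0}^iA_{i:j+1}S(\theta)_jh_{j-1}=(i+1)h_i-(L+2)P_ih_i .
\]
Taking $i=\ell$, we see that $\omega(Y_0)$ is the left-hand side of \eqref{eq:cons}. Taking $i=L+1$, we get $\omega(X_\xi)\equiv0$ for every $\xi$. By the symmetry of $S$, for admissible $Y$,
\[
X_\xi\,\omega(Y)=X_\xi\,\omega(Y)-Y\omega(X_\xi)=\omega([X_\xi,Y]).
\]
Let $X_1,\dots,X_n$, $n\ge0$, be fields of the form $X_\xi$, and set $Y_n:=[X_1,[\dots,[X_n,Y_0]]]$. We obtain
\begin{equation}\label{eq:br}
\big(X_1\cdots X_n\,\omega(Y_0)\big)(\theta_0^\infty)=\langle\theta_0^\infty,Y_n(\theta_0^\infty)\rangle .
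\end{equation}

\medskip\noindent{\bf Step 2: Gaussian integration by parts.}
We compute the right-hand side of \eqref{eq:br} as a limit from width $m$, with independent $\mathcal N(0,1/m)$ entries. By Lemma~\ref{lem:mom}, each observable converges in probability to its value at $\theta^\infty_0$. It also converges in every $L^p$, since the operator norms of the layers have bounded moments. Similarly, $\psi_j:=m^{-1}|A_{\ell:j+1}|^2\to1$ in every $L^p$ for $0\le j\le\ell$, by Lemma~\ref{lem:trace}.

The $j$-th component of $X_\xi$ does not depend on $A_j$, so $\dive X_\xi=0$. Hence $\dive[X_\xi,Y]=X_\xi\dive Y$. Moreover, $m^{-1}\dive Y_0=\sum_{j=0}^\ell\psi_j|h_{j-1}x|^2$. Integrating by parts,
\[
\E\langle\theta,Y_n\rangle=\frac1m\E\dive Y_n=\E\,X_1\cdots X_n\sum_{j=0}^\ell\psi_j|h_{j-1}x|^2 .
\]
Any derivative of $\psi_j$ along the fields $X_i$ is $m^{-1}$ times an observable, so it disappears as $m\to\infty$. Let $\Phi$ be the difference between the two sides of \eqref{eq:cons}. Passing to the limit and using \eqref{eq:br}, we find $(X_1\cdots X_n\Phi)(\theta_0^\infty)=0$.

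\medskip\noindent{\bf Step 3: Conclusion.}
Consider the set of points where all the functions $X_1\cdots X_n\Phi$ vanish. Along an integral curve of a polynomial field $X_\xi$, each of these functions is analytic in time. If the curve starts in this set, all their Taylor coefficients vanish, so the curve stays in the set. This proves \eqref{eq:cons}.

Since $h_{-1}=\Id$, induction on $\ell$ gives $|h_\ell x|\ge|x|$. The map $A_j\mapsto A_{L+1-j}^\top$ turns the system into one of the same type, with inputs and outputs exchanged. This gives the bound on $g_\ell$.
\end{proof}

\subsection{Discrete time}
We first record a symmetry. The input trees are identical, so an orthogonal matrix $O$ of $\R^d$ acts on each $H_\ell$ by mixing them and fixing the output trees. Denote this action by $O_\ell$, with $O_{-1}=O$ and $O_{L+1}=\Id$. The isometry $A_\ell\mapsto O_\ell A_\ell O_{\ell-1}^\top$ fixes $\theta_0^\infty$ and sends $\lambda$ to $\lambda O^\top$. It thus sends the trajectory driven by $\xi$ to the one driven by $\xi O^\top$, in discrete or continuous time. Taking $O=\Id-2\Pi$ for an orthogonal projection $\Pi$, we get
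\begin{equation}\label{eq:sym}
\xi\Pi\equiv0\quad\Longrightarrow\quad\lambda\Pi\equiv0 .
\end{equation}

\begin{lem}\label{lem:disc}
For every $B$ there are $\tau_1,C>0$, depending only on $B$ and $L$, with the following property. Let $\tau\le\tau_1$, and let $\theta_{\kappa+1}=\theta_\kappa-\tau X_{\xi_\kappa}(\theta_\kappa)$ for $\kappa<n$, where $\theta_0=\theta_0^\infty$ and the $\xi_\kappa$ are arbitrary. Assume that $\max_{\kappa<n}|\xi_\kappa|$, $\sum_{\kappa<n}\tau|\xi_\kappa|$, and $\max_{\kappa\le n}|\theta_\kappa-\theta_0|$ are at most $B$.

Then $g_\ell^\top g_\ell\ge\frac12\Id$ at $\theta_0,\dots,\theta_n$ for $0\le\ell\le L$. Moreover, for every orthogonal projection $\Pi$,
\[
\sum_{\kappa<n}\tau\langle\lambda(\theta_\kappa)\Pi,\xi_\kappa\Pi\rangle\le C\tau p(p+q),\qquad p:=\sum_{\kappa<n}\tau|\xi_\kappa\Pi|,\quad q:=\max_{\kappa<n}|\xi_\kappa\Pi| .
\]
\end{lem}

\begin{proof}
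Let $\hat\theta(t)$ be the flow driven by $\xi(t):=\xi_{\lfloor t/\tau\rfloor}$. We extend all polynomial maps to complex arguments. Within distance $B+1$ of $\theta_0$, the field $X_\xi$ has size and Lipschitz constant at most $C|\xi|$. An Euler step therefore makes an error of at most $C\tau^2|\xi|^2$.

By Gr\"onwall's lemma, the following holds for $c$ and $\tau_1$ small. For all complex sequences $\xi'$ with $\sum_\kappa\tau|\xi'_\kappa-\xi_\kappa|\le2c$, the scheme $\theta'$ and the flow $\hat\theta'$ driven by $\xi'$ stay within distance $B+1$ of $\theta_0$, and
\begin{equation}\label{eq:euler}
|\theta'_\kappa-\hat\theta'(t)|\le C\tau\max_i|\xi_i'|\qquad\text{if }|t-\kappa\tau|\le\tau,\ \kappa\le n,\ 0\le t\le n\tau .
\end{equation}
With $\xi'=\xi$, this and Proposition~\ref{prop:cons} give the bound on $g_\ell$.

For the second claim we may assume $p>0$. Let us show that, for $\kappa$ and $t$ as in \eqref{eq:euler},
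\begin{equation}\label{eq:schwarz}
\big|\big(\lambda(\theta_\kappa)-\lambda(\hat\theta(t))\big)\Pi\big|\le C\tau(p+q).
\end{equation}
If $p\ge c$, this follows from \eqref{eq:euler}. Otherwise, take $\xi'=\xi(\Id-\Pi)+w\,\xi\Pi$ with $w\in\mathbb C$ and $|w|\le c/p$. The function $F(w):=(\lambda(\theta'_\kappa)-\lambda(\hat\theta'(t)))\Pi$ is holomorphic, and $F(0)=0$ by \eqref{eq:sym}. By \eqref{eq:euler}, $|F|\le C\tau(B+cq/p)$. The Schwarz lemma at $w=1$ gives \eqref{eq:schwarz}.

Along the flow, $\frac d{dt}|A_0\Pi|^2=-2\langle\lambda\Pi,\xi\Pi\rangle$. By Proposition~\ref{prop:cons}, $|A_0\Pi|^2$ never falls below its initial value $\tr\Pi$. Hence $\int_0^{n\tau}\langle\lambda(\hat\theta)\Pi,\xi\Pi\rangle\,dt\le0$, and we conclude by \eqref{eq:schwarz}.
\end{proof}

\subsection{Quantitative convergence and implicit bias}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We drop the superscript $\infty$ and proceed in three steps.

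\medskip\noindent{\bf Step 1: The induction.}
Let $B:=150R+1$, and suppose that the assumptions of Lemma~\ref{lem:disc} hold up to step $n$. They do for $n=0$. The gradient of $\cE$ is $C$-Lipschitz within distance $B$ of $\theta_0$. Thus, for $\tau\le\tau_0$ and $\kappa<n$,
\begin{equation}\label{eq:desc}
\cE_{\kappa+1}\le\cE_\kappa-\tfrac\tau2|\nabla\cE(\theta_\kappa)|^2,\qquad|\nabla\cE(\theta_\kappa)|^2\ge|g_0\xi_\kappa|^2\ge\tfrac12|\xi_\kappa|^2 .
\end{equation}
We will prove that
\begin{equation}\label{eq:length}
\sum_{\kappa<n}|\theta_{\kappa+1}-\theta_\kappa|\le100R .
\end{equation}
This gives $\sum_{\kappa<n}\tau|\xi_\kappa|\le142R$. Also $|\xi_n|^2\le2\cE_0\le R^2$, and the next step has length at most $C\tau\le1$. The assumptions of the lemma then hold up to step $n+1$, and hence for all steps.

\medskip\noindent{\bf Step 2: The slow directions.}
Let $r_i:=|\lambda^*\Pi_i|$ and $n_j:=2^j\lceil5/\tau\rceil$, so that $5\cdot2^j\le\tau n_j\le6\cdot2^j$. Fix $j\ge0$ with $n_{j+1}\le n$, and set
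\[
\Pi:=\sum_{i\ge j}\Pi_i,\qquad F_\kappa:=\tfrac12\|(\lambda_\kappa-\lambda^*)\Pi\|_M^2,\qquad I:=\sum_{\kappa<n_{j+1}}\tau F_\kappa .
\]
Since $\Pi$ commutes with $M$,
\[
\langle\lambda_\kappa\Pi,\xi_\kappa\Pi\rangle=F_\kappa-F_0+\tfrac12\|\lambda_\kappa\Pi\|_M^2\ge F_\kappa-F_0,\qquad|\xi_\kappa\Pi|^2\le2^{1-j}F_\kappa .
\]
We apply Lemma~\ref{lem:disc} up to step $n_{j+1}$. There $p^2\le24I$ and $\tau q^2\le2I$, so that $I\le12\cdot2^jF_0+C\sqrt\tau\,I$. For $\tau_0$ small, independently of $j$, we obtain
\[
I\le24\cdot2^jF_0\le12\sum_{i\ge j}2^{j-i}r_i^2 .
\]

\medskip\noindent{\bf Step 3: Summing over the scales.}
We have $|\xi_\kappa|^2\ge2^{1-j}(\cE_\kappa-F_\kappa)$, so \eqref{eq:desc} gives
\[
\cE_{\kappa+1}\le(1-\tau2^{-j-1})\cE_\kappa+\tau2^{-j-1}F_\kappa .
\]
Iterating from $n_j$ to $n_{j+1}$, we get $\cE_{n_{j+1}}\le e^{-5/2}\cE_{n_j}+2^{-j-1}I$. Since $2e^{-5/2}\le\frac14$, the numbers $\alpha_j:=(2^j\cE_{n_j})^{1/2}$ satisfy
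\[
\alpha_{j+1}\le\tfrac12\alpha_j+\sqrt{12}\sum_{i\ge j}2^{(j-i)/2}r_i,\qquad\alpha_0\le R/\sqrt2 .
\]
By \eqref{eq:H},
\[
\sum_{j:\,n_j\le n}\alpha_j\le\Big(\sqrt2+\frac{2\sqrt{12}}{1-2^{-1/2}}\Big)R\le26R .
\]
By \eqref{eq:desc} and Cauchy--Schwarz, the trajectory has length at most $\sqrt{12}\,\alpha_j$ between steps $n_j$ and $\min\{n_{j+1},n\}$. Before step $\min\{n_0,n\}$ it has length at most $\sqrt6R$. This proves \eqref{eq:length} and closes the induction. In the same way, $\sum_\kappa\tau\cE_\kappa\le6\cE_0+6\sum_j\alpha_j^2\le C$.

Finally, $|\xi_\kappa|^2\ge2z\cE_\kappa$, so $\cE_\kappa\le(1-\tau z/2)^\kappa R^2/2$. By \eqref{eq:sym}, $\lambda_\kappa$ vanishes on $\ker M$, as does $\lambda^*$. Hence $z|\lambda_\kappa-\lambda^*|^2\le2\cE_\kappa$.
\end{proof}

\section{Heavy-tailed case}\label{sec:heavy}

With fewer than four moments, $A_1(0)$ can have a very large singular value. The finite network then leaves its initial state long before the limit does.

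\begin{prop}\label{prop:heavy}
Let $L=d=k=1$ and $M=\lambda^*=1$, and let $U(0),V(0)$ be Gaussian. Let the entries of $Z^{(1)}$ have a fixed centered law of variance one, with $\PP(|Z^{(1)}_{ij}|>s)\sim cs^{-\alpha}$ for some $\alpha\in(2,4)$. Then
\[
\liminf_{m\to\infty}\PP\Big(\sup_{t\le1}|\lambda^m(t)-\lambda^\infty(t)|\ge\tfrac14\Big)\ge\tfrac14 .
\]
\end{prop}

\begin{proof}
Write $a=A_0$ and $b=A_2^\top$. Let $\sigma$ be the largest singular value of $A_1(0)$, with unit singular vectors such that $A_1(0)v_0=\sigma v_1$. Set $\phi_\pm:=\langle v_0,a\rangle\pm\langle v_1,b\rangle$. Given $Z^{(1)}$, the variables $\phi_\pm(0)$ are independent with law $\mathcal N(0,2/m)$. Moreover $\sigma\ge m^{-1/2}\max_{ij}|Z^{(1)}_{ij}|$. Fixing $0<\beta<\frac2\alpha-\frac12$, we see that the event
\[
\sigma\ge m^\beta,\qquad|a(0)|,|b(0)|\le2,\qquad\phi_+(0)>\max\{|\phi_-(0)|,m^{-1}\}
\]
has probability tending to $\frac14$. We work on this event.

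Choose $t_0\in(0,\frac14]$ such that $|\lambda^\infty|\le\frac14$ on $[0,t_0]$. Suppose, by contradiction, that $|\lambda^m|\le\frac12$ on this interval. There $|\theta(t)-\theta(0)|^2\le t_0\cE(\theta(0))\le1$, so $|a|,|b|\le3$. In the time $s$ given by $ds=(1-\lambda^m)dt$, which covers $[0,t_0/2]$, the equations are $a'=A_1^\top b$, $b'=A_1a$, and $A_1'=ba^\top$. Hence
\[
\langle v_0,a\rangle'(s)=\sigma\langle v_1,b(s)\rangle+\int_0^s\langle v_0,a(s')\rangle\langle b(s'),b(s)\rangle\,ds',
\]
and the symmetric identity holds for $\langle v_1,b\rangle$. It follows that
\[
|\phi_\pm'\mp\sigma\phi_\pm|\le C\max_{[0,s]}(|\phi_+|+|\phi_-|).
\]
As long as $\phi_+$ is increasing and $|\phi_-|\le\phi_+$, we have $\phi_+'\ge(\sigma-2C)\phi_+$ and $|\phi_-|'\le2C\phi_+$. For large $m$, both properties therefore persist. Thus $\phi_+(t_0/2)\ge m^{-1}e^{\sigma t_0/4}$, which contradicts $\phi_+\le6$.
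\end{proof}

\end{document}
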